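# The Easiest Service for Online Partial Hosting at the Edge

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an application provider that rents edge resources to host all or part of a service, under adversarial requests and rents. We ask how small the competitive ratio can be if the provider may choose the hosting levels, the forwarding cost at each level, and the fetch cost. When rents are arbitrary positive numbers, the infimum is the same for deterministic and randomized policies. It equals $\rho^*$, the supremum of the optimal ratios of idealized services with Zipf popularity, and we prove that $1.72<\rho^*<1.87$. The lower bound applies to every service, up to an explicit correction that vanishes with the rent. It is matched in the limit by services with log-normal popularity, large variance, many levels and a large fetch cost.

## 1 Introduction

Edge platforms let an application provider rent resources close to its users for short periods. Narayana, Agarwala, Prakash, Karamchandani and Moharir [1] study a provider that can host a fraction $\alpha$ of its service, and then pays a reduced cost $g(\alpha)$ to forward each request. Their policy, $\alpha$-RetroRenting, is 6-competitive under a mild condition on the fetch cost. They leave open the benefit of using more than three hosting levels.

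The difficulty of the online problem depends on how the service is partitioned. This suggests a question that covers every possible improvement of their guarantee: with the most favorable service, any number of levels and any policy, how close can one get to the offline optimum? We show that, when rent can be low, the easiest services are in the limit exactly as hard as the hardest Zipf laws.

### 1.1 Main Contributions

- We prove a lower bound for every service, every fetch cost and every randomized policy. It tends to one constant $\rho^*$ as the rent tends to zero, and it holds even if the rent is constant and known (Theorem 1).
- We show that this constant is best possible. On an explicit family of services, deterministic policies approach $\rho^*$ for all request and rent sequences, provided that the number of levels and the fetch cost are large (Theorem 2).
- We prove that $1.72<\rho^*<1.87$ (Theorem 3). We do not obtain a closed form for $\rho^*$.

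### 1.2 Related Work

The closest result is the lower bound in [1, Theorem 3]. It concerns deterministic policies with three levels. For some services it is arbitrarily close to 1, even as the rent vanishes. Prakash, Karamchandani and Moharir [2] allow any finite number of levels. They obtain order-optimal regret, and competitive ratios that depend on the system parameters.

Hosting with a convex forwarding cost is close to online convex optimization with switching costs on the line [3]. For arbitrary convex costs, the optimal ratio is 2 with continuous states [4, 5, 6]. With discrete states, it is 3 for deterministic policies and 2 for randomized ones [6]. These lower bounds choose the cost functions, so they do not apply to a prescribed service. Theorems 2 and 3 give services with finitely many levels on which a deterministic policy beats 2. In the other direction, the ski rental ratio $e/(e-1)\approx1.58$ is achievable when capacity simply has to cover demand [7]. Theorems 1 and 3 show that, at low rent, no service is that easy.

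Fujiwara, Kitano and Fujito [8] asked for the easiest instance of multislope ski rental, where purchases are never undone. We ask their question for a problem with repeated fetches and evictions, and do not use their results. We borrow the decomposition into two-state problems from [7, 9], and the two-state work function from the theory of metrical task systems [10]. The threshold rule in Appendix B.2 is a weighted version of the standard 2-competitive rule for two states. Appendix B.1 uses Yao's principle and level crossing for a finite dam [11].

## 2 System Setup

We use Model 1 of [1], with any finite number of levels.

### 2.1 Partial Service Hosting

A *service* consists of levels $0=\alpha_0<\dots<\alpha_K=1$ and forwarding costs $1=g(\alpha_0)>\dots>g(\alpha_K)=0$. No convexity is assumed. Let
$$\lambda_{\min}=\min_{i<K}\frac{g(\alpha_i)}{1-\alpha_i}\le 1 .$$
This is the rent below which complete hosting has the lowest running cost in a slot with a request.

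### 2.2 Sequence of Events and Cost Model

Initially $r_0=0$. In slot $t$, the rent $c_t>0$ is announced, the policy selects a level $r_t$, and then $x_t\in\{0,1\}$ requests arrive. With fetch cost $M>0$, the slot costs
$$M(r_t-r_{t-1})^++c_tr_t+x_tg(r_t).$$

### 2.3 Metric and Goal

The competitive ratio $\rho^{\mathcal P}$ of a policy $\mathcal P$ is the least $\rho$ such that, on every finite input, its expected cost is at most $\rho$ times the offline optimum. The adversary is oblivious. Our goal is to find the infimum of $\rho^{\mathcal P}$ over services, fetch costs and policies.

## 3 Popularity Profiles

To state the results, we view a service as a collection of small items. The *popularity* $\lambda$ of an item is the forwarding cost that it saves per unit of size.

A *profile* is a nonzero measure $w$ on $(0,\infty)$ with $\int\min\{1,\lambda\}\,dw<\infty$. It records the total size of the items of each popularity. Its forwarding cost is
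$$g_w(r)=\min\Big\{\int\lambda(1-f)\,dw:\ 0\le f\le1,\ \int f\,dw=r\Big\}.$$
The minimum is attained by hosting the most popular items, and $g_w$ is convex.

In the *task problem* for $w$, an input $I$ is a finite sequence of rent tasks and request tasks, each with a positive size. A deterministic online policy starts at level 0. It sees each task and then moves from its level $r$ to any level $r'$. It pays $(r'-r)^+$, plus $\tau r'$ for a rent task of size $\tau$, or $q\,g_w(r')$ for a request task of size $q$. Let $\mathrm{OPT}_w(I)$ be the offline optimum, and let $\rho(w)$ be the infimum of the competitive ratios of these policies.

Two families of profiles matter.

- **Zipf profiles.** For $0<\gamma<1$, let $\zeta_\gamma(d\lambda)=\lambda^{-\gamma-1}d\lambda$. The item of rank $r$ has popularity proportional to $r^{-1/\gamma}$. This profile has infinite size, so it is not itself a service. Define
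$$Z(\gamma)=\rho(\zeta_\gamma),\qquad \rho^*=\sup_{0<\gamma<1}Z(\gamma).$$
- **Log-normal profiles.** Let $w_s$ be the law of $\exp(sN-s^2/2)$, where $N$ is standard normal with distribution function $\Phi$. Its forwarding cost is
$$g_s(r)=\Phi\big(\Phi^{-1}(1-r)-s\big),\qquad 0\le r\le1 .$$

## 4 Analytical Results

The proofs are in the appendices. The first result limits every policy on every service.

**Theorem 1.** *Fix any service and any $M>0$, and let the rent be a known constant $c>0$. Every online policy $\mathcal P$, deterministic or randomized, satisfies*
$$\rho^{\mathcal P}\ge\frac{\rho^*}{1+\rho^*c/\lambda_{\min}} .$$
*This remains true if an additive constant is allowed in the definition of the competitive ratio.*

For time-varying rents in $[c_{\min},c_{\max}]$, the bound applies with $c=c_{\min}$. Some dependence on the rent is unavoidable, because the ratio is 1 when hosting is too expensive to be useful [1, Theorem 2(a)].

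The second result gives the matching example.

**Theorem 2.** *Let $\rho>\rho^*$. Take $s$ sufficiently large, then $K$ sufficiently large, and then $M$ sufficiently large. For the service with levels $0,1/K,\dots,1$ and forwarding cost $g_s$, some deterministic online policy is $\rho$-competitive on all request sequences and all positive rent sequences. This holds even if the offline optimum may use every level in $[0,1]$.*

**Corollary 1.** *With arbitrary positive rents, the infimum of $\rho^{\mathcal P}$ over all services, fetch costs and policies is $\rho^*$. The same is true for deterministic policies alone.*

The two bounds meet for the following reason. Superposing rescaled copies of any service produces any desired Zipf profile, so no service is easier than a Zipf profile. Conversely, a wide log-normal profile resembles a power law near each popularity, and we show that policies for power laws can be cut into local pieces and reassembled.

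The last result locates the constant.

**Theorem 3.** $1.72<\rho^*<1.87$.

Thus a favorable service admits a deterministic guarantee of 1.87. At sufficiently low rent, no service admits a guarantee of 1.72, whatever the number of levels.

## 5 Conclusions

When rents can be arbitrarily low, the competitive ratio of partial hosting has an exact floor $\rho^*$, strictly between $e/(e-1)$ and 2. Log-normal services approach it without randomization. The value of $\rho^*$ within $(1.72,1.87)$ remains open. Our proof of Theorem 2 shows that the policy exists, but it gives neither an efficient implementation nor a useful bound on the number of levels.

## Appendix A

### A.1 Preliminaries

Write $R(I)$ and $Q(I)$ for the total sizes of the rent tasks and the request tasks in $I$. Write $O_I(\lambda)$ for the offline optimum of a single item of unit size and popularity $\lambda$. Directly from the costs:

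- $O_I(\lambda)\le O_I(k\lambda)\le kO_I(\lambda)$ for $k\ge1$;
- $O_I(\lambda)\le\min\{\lambda Q(I),\,1+R(I)\}$;
- $O_I$ does not increase when tasks are shortened or deleted, and it is subadditive under concatenation.

We also use *averaging*. Suppose that a level path is random, or varies during a task. Replacing it by its mean level in each task does not increase the expected cost. Indeed, $g_w$ is convex, and upward movement is a convex function of the level sequence that does not increase on passing to a subsequence.

The first lemma describes the offline optimum.

**Lemma 1.**

*(a) Online rules for the individual items of $w$ give a policy for $w$ whose cost is at most their total cost. Moreover, $\mathrm{OPT}_w(I)=\int O_I\,dw$.*

*(b) Start a counter at $u=0$. Replace it by $\min\{1,u+\lambda q\}$ on a request task, and by $(u-\tau)^+$ on a rent task. Then $O_I(\lambda)$ is the total increase of $u$.*

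*Proof.* (a) If the items are hosted in fractions $f(\lambda)$, use the level $\int f\,dw$. The rent is unchanged, and the fetch and forwarding costs do not increase. Conversely, hosting the most popular items realizes any level sequence at exactly its cost.

(b) The cost of a fractional schedule is the average cost of its threshold schedules, so states 0 and 1 suffice. Let $W_0,W_1$ be the least costs of ending in these states, with a final move allowed. Then $W_0\le W_1\le W_0+1$ and $O_I=W_0$. A request task changes only $W_0$, to $\min\{W_0+\lambda q,W_1\}$. A rent task changes only $W_1$, to $\min\{W_1+\tau,W_0+1\}$. Hence $u=1+W_0-W_1$, and $W_0$ grows by exactly the increases of $u$. ∎

In particular, splitting a task or appending a rent task does not change the optimum.

It helps to let the online and offline players have different profiles. Call a pair of profiles $(\mu,\nu)$ a *certificate* if some policy for $\mu$ costs at most $\mathrm{OPT}_\nu(I)$ on every input $I$. Call it *compact* if both supports are compact subsets of $(0,\infty)$. By Lemma 1(a), certificates can be added or multiplied by a constant, $\mu$ can be decreased, and $\nu$ can be increased.

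Let $\hat\mu(\gamma)=\int\lambda^\gamma d\mu$. For a nonnegative function $m$ on $\mathbb R$, let $\mu*m$ be the mixture, with weight $m(x)\,dx$, of the copies of $\mu$ whose popularities are multiplied by $e^x$. This is convolution in the variable $\ln\lambda$.

The next lemma shows that certificates survive such mixing.

**Lemma 2.** *Let $(\mu,\nu)$ be a certificate and let $\eta>0$. If $\mu*m$ and $\nu*m$ are profiles, then $(\mu*m,\ e^\eta\,\nu*m)$ is a certificate. Consequently, for $0<\gamma<1$ and finite transforms,*
$$Z(\gamma)\le\hat\nu(\gamma)/\hat\mu(\gamma).\tag{1}$$

*Proof.* For copy $x$, run the given policy with request sizes multiplied by $e^{x'}$, where $x'=\eta\lceil x/\eta\rceil$. This rounding makes the rules measurable in $x$. The copy costs at most
$$\int O_I(e^{x'}\lambda)\,d\nu\le e^\eta\int O_I(e^x\lambda)\,d\nu .$$
Integrate over $x$ and apply Lemma 1(a).

For $m(x)=e^{-\gamma x}$, we have $\mu*m=\hat\mu(\gamma)\zeta_\gamma$ and $\nu*m=\hat\nu(\gamma)\zeta_\gamma$. Letting $\eta\to0$ gives (1). ∎

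The following lemma is used for both bounds. It removes error terms from a guarantee by discarding the two ends of the profile.

**Lemma 3.** *Let $w,\nu$ be profiles, $a\ge0$, and $0<b<g_w(a)<\infty$. Suppose that a policy for $w$ costs at most*
$$\mathrm{OPT}_\nu(I)+aR(I)+bQ(I)+B$$
*on every input, where $B$ is a constant. Define $r_b$ by $g_w(r_b)=b$. Let $\mu$ consist of the items hosted at level $r_b$ but not at level $a$. Then $(\mu,\nu)$ is a certificate.*

*Proof.* We have $g_\mu(y)=g_w(a+y)-b$ for $0\le y\le r_b-a$. Let $\ell$ be a Lipschitz constant for $g_w$ on the levels above $r_b$. By splitting and averaging, we may assume that all tasks satisfy $\tau\le1$ and $q\le1/\ell$.

Run the given policy on a subsequence $I'$ of the input, selected online from its current level $r$. Skip a rent task if $r\le a$, skip a request task if $r\ge r_b$, and pass on all other tasks. For $\mu$, use the level
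$$y=\min\{\max\{r,a\},r_b\}-a .$$
Skipped tasks cost nothing. For a task that is passed on, the new levels satisfy, respectively,
$$\tau y\le\tau(r-a)+(a-r)^+,\qquad q\,g_\mu(y)\le q\,(g_w(r)-b)+(r-r_b)^+ .$$

By the skipping rule, $(a-r)^+$ is the downward movement of $r$ below $a$ in this step. Likewise, $(r-r_b)^+$ is its upward movement above $r_b$. Since $r$ starts at 0, these terms sum to at most the upward movement of $r$ outside $[a,r_b]$. The upward movement of $y$ is that of $r$ inside $[a,r_b]$.

The new policy therefore costs at most the cost of the old one on $I'$, minus $aR(I')+bQ(I')$. Its cost $C(I)$ satisfies
$$C(I)\le\mathrm{OPT}_\nu(I')+B\le\mathrm{OPT}_\nu(I)+B .$$

It remains to remove $B$. Let $y(I)$ be the final level, and set $D(I)=C(I)-y(I)-\mathrm{OPT}_\nu(I)$. This is bounded above, so we can choose an input $J$ with $D(J)\ge\sup D-\varepsilon$. On input $I$, use the levels that the policy would use after the prefix $J$.

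Let $U$ be a rent task of size 1, so that $C(JIU)-y(JIU)\ge C(JI)$. The resulting cost on $I$ is at most
$$\begin{aligned}y(J)+C(JI)-C(J)&\le D(JIU)-D(J)+\mathrm{OPT}_\nu(JIU)-\mathrm{OPT}_\nu(J)\\&\le\varepsilon+\mathrm{OPT}_\nu(I).\end{aligned}$$

Policies are maps from inputs to $[0,r_b-a]$, and they form a compact space in the product topology. The cost on each input is continuous on this space. Hence some policy satisfies the bound with $\varepsilon=0$. ∎

### A.2 Proof of Theorem 1

The lower convex hull of the points $(\alpha_i,g(\alpha_i))$ is $g_w$ for a profile $w$ with one atom per segment. This profile has mass 1 and least popularity $\lambda_{\min}$.

The optimum $\mathrm{OPT}_w(I)$ is attained using only corners of the hull. To see this, round each level to an adjacent corner without bias, using one uniform random threshold for the whole schedule. This rounding is monotone and preserves the expected cost.

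Suppose that $\mathcal P$ is $\rho$-competitive, possibly with an additive constant. We turn a task input $I$ into a random hosting input. Treat the size of each task as a duration.

- During a request task, generate slots with a request as a Poisson process of rate $M$.
- During a rent task, generate empty slots as a Poisson process of rate $M/c$.
- Finish with one empty slot.

Let $r(v)$ be the level that $\mathcal P$ selects for the first slot after time $v$. The rent is constant, so $r(v)$ depends only on earlier slots and on the policy's random choices. The expected cost of $\mathcal P$, divided by $M$, is thus at least
$$\mathbb E\Big[\text{upward movement of }r+\int_{\text{rent}}r(v)\,dv+\int_{\text{request}}g_w(r(v))\,dv\Big].$$
Averaging gives an online task policy for $w$ that costs no more than this.

An offline hosting policy can follow an optimal corner schedule for $I$, and evict in the final slot. Its expected cost is at most $M(\mathrm{OPT}_w(I)+cQ(I))$, where the second term covers the rent in slots with requests. The task policy therefore costs at most
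$$\rho\,\mathrm{OPT}_w(I)+\rho c\,Q(I)+B$$
for some constant $B$.

If $\rho c\ge\lambda_{\min}$, the theorem is immediate. Otherwise, apply Lemma 3 with $a=0$ and $b=\rho c$ to obtain a certificate $(\mu,\rho w)$. The discarded items satisfy $\int\lambda\,d(w-\mu)=\rho c$. Since $\hat w(\gamma)\ge\lambda_{\min}^\gamma$,
$$\hat\mu(\gamma)\ge\hat w(\gamma)-\rho c\,\lambda_{\min}^{\gamma-1}\ge\hat w(\gamma)\,(1-\rho c/\lambda_{\min}).$$
By (1), $Z(\gamma)\le\rho/(1-\rho c/\lambda_{\min})$ for every $\gamma\in(0,1)$. Taking the supremum and rearranging proves the theorem. ∎

### A.3 Proof of Theorem 2

Appendix B.2 shows that $\rho^*$ is finite, using only Lemmas 1 and 2. We first cut policies for Zipf profiles into local pieces.

**Lemma 4.**

*(a) For $0<\gamma<1$, $Z(\gamma)$ is the infimum of $\hat\nu(\gamma)/\hat\mu(\gamma)$ over compact certificates.*

*(b) If $\rho>\rho^*$, then $\mathbb R$ is covered by finitely many open intervals, on each of which a single compact certificate satisfies $\hat\nu<\rho\hat\mu$.*

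*Proof.* Fix $\gamma_0\in(0,1)$ and $\rho_0>Z(\gamma_0)\ge1$. Let $\nu$ be $\rho_0\zeta_{\gamma_0}$ restricted to $|\ln\lambda|\le L$. Bound $O_I(\lambda)$ by $1+R(I)$ above this range and by $\lambda Q(I)$ below it. For large $L$, a $\rho_0$-competitive policy for $\zeta_{\gamma_0}$ then satisfies the hypothesis of Lemma 3, with
$$a=B=\frac{\rho_0e^{-\gamma_0L}}{\gamma_0},\qquad b=\frac{\rho_0e^{-(1-\gamma_0)L}}{1-\gamma_0}.$$
So $(\mu,\nu)$ is a certificate, where $\mu$ is $\zeta_{\gamma_0}$ restricted to
$$-L+\frac{\ln\rho_0}{1-\gamma_0}\le\ln\lambda\le L-\frac{\ln\rho_0}{\gamma_0}.$$
Direct integration shows that, as $L\to\infty$,
$$\frac{\hat\nu(\gamma_0)}{\hat\mu(\gamma_0)}\to\rho_0,\qquad\frac{\hat\nu(0)}{\hat\mu(0)}\to\rho_0^{1/(1-\gamma_0)},\qquad\frac{\hat\nu(1)}{\hat\mu(1)}\to\rho_0^{1/\gamma_0}.$$
The first limit and (1) prove (a).

For (b), choose $\rho_0\in(\rho^*,\rho)$. The first limit handles each point of $(0,1)$. The other two handle 0 and 1, by taking $\gamma_0$ close to these points. By continuity and compactness, finitely many certificates cover $[-\delta,1+\delta]$ for some $\delta>0$.

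Now take any compact certificate $(\mu,\nu)$. Its ratio $\hat\nu/\hat\mu$ grows at most exponentially in $|\gamma|$. For $k\ge1$, we have $O_I(\lambda)\le O_I(k\lambda)$ and $O_I(\lambda)\le kO_I(\lambda/k)$. We may therefore replace $\nu$ by a profile with transform $k^\gamma\hat\nu(\gamma)$, or by one with transform $k^{1-\gamma}\hat\nu(\gamma)$. For large $k$, these two certificates cover $(-\infty,-\delta/2)$ and $(1+\delta/2,\infty)$, respectively. ∎

The next lemma assembles the pieces.

**Lemma 5.** $\limsup_{s\to\infty}\rho(w_s)\le\rho^*$.

*Proof.* Fix $\rho>\rho^*$, and take the certificates $(\mu_j,\nu_j)$ from Lemma 4(b). View them as measures in $y=\ln\lambda$, all supported in $[-L,L]$. The logarithms of their transforms are then $L$-Lipschitz. Choose a Lipschitz partition of unity $(\chi_j)$ on $\mathbb R$ such that $\hat\nu_j\le\rho\hat\mu_j$ on the support of $\chi_j$.

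Multiplying all popularities by a constant does not change the optimal ratio. We may thus replace $w_s$ by the profile in which $\ln\lambda$ has density $n(z)=e^{-z^2/(2s^2)}/\sqrt{2\pi s^2}$. Set
$$m_j(x)=\frac{n(x)\,\chi_j(x/s^2)}{\hat\mu_j(x/s^2)} .$$
Let $\xi\in\{\mu_j,\nu_j\}$ and $\gamma=z/s^2$. The density of $\xi*m_j$ at $z$, divided by $n(z)$, is
$$\int e^{\gamma y-y^2/(2s^2)}\,\frac{\chi_j(\gamma-y/s^2)}{\hat\mu_j(\gamma-y/s^2)}\,\xi(dy)=\big(\chi_j(\gamma)+O(s^{-2})\big)\frac{\hat\xi(\gamma)}{\hat\mu_j(\gamma)},$$
uniformly in $z$. Hence $\sum_j\mu_j*m_j$ has density at least $(1-O(s^{-2}))\,n$.

For $\xi=\nu_j$, the integral vanishes unless $\gamma$ is within $L/s^2$ of the support of $\chi_j$. At such points, $\hat\nu_j/\hat\mu_j\le\rho e^{2L^2/s^2}$. Hence $\sum_j\nu_j*m_j$ has density at most $(\rho+O(s^{-2}))\,n$. Lemma 2 now gives $\rho(w_s)\le\rho+O(s^{-2})$. ∎

*Proof of Theorem 2.* Choose $\rho_1>\rho^*$ and $\varepsilon>0$ with $(1+\varepsilon)^2\rho_1\le\rho$. For large $s$, Lemma 5 gives a $\rho_1$-competitive task policy for $w_s$. Denote its level by $z$. Choose $K>2/\varepsilon$ so large that $g_s(2/(\varepsilon K))\ge1/(1+\varepsilon)$, and let $M\ge K/\varepsilon$.

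*Rounding the levels.* Let $z'$ be the projection of $(1+\varepsilon)z-1/K$ onto $[0,1]$. Maintain $y\in\{0,1/K,\dots,1\}$, moving it as little as possible to keep $|y-z'|<1/K$. We compare the three costs.

- *Fetch.* After an upward move, $y\le z'$. Initially, and after a downward move, $y\ge z'$. Each maximal run of upward moves is thus matched by a rise in $z'$ that is at least as large, and these rises occur in disjoint time intervals.
- *Rent.* If $z'=0$, then $y=0$. Otherwise, $y<z'+1/K\le(1+\varepsilon)z$.
- *Forwarding.* If $z\ge2/(\varepsilon K)$, then either $y=z'=1$ or $y>z'-1/K\ge z$. If $z<2/(\varepsilon K)$, then $g_s(y)\le1\le(1+\varepsilon)g_s(z)$.

So $y$ costs at most $1+\varepsilon$ times as much as $z$.

*Returning to slots.* When $c_t$ is announced, give the rounded policy a rent task of size $c_t/M$, and use its level as $r_t$. If a request then arrives, give it a request task of size $1/M$. Its new level $y$ satisfies
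$$g_s(r_t)\le g_s(y)+K(y-r_t)^+ .$$
The levels $r_t$ form a subsequence of the task levels. The hosting cost is therefore at most $M(1+K/M)$ times the task cost, and so at most $\rho M\,\mathrm{OPT}_{w_s}(I)$, where $I$ is the task input just constructed.

Finally, any offline hosting schedule with levels in $[0,1]$ serves $I$ at $1/M$ times its hosting cost. Thus $M\,\mathrm{OPT}_{w_s}(I)$ is at most the offline hosting optimum. ∎

## Appendix B

### B.1 Proof of the Lower Bound in Theorem 3

Let $\kappa=1-1/e$, and define
$$t_n=\frac{\Gamma(n+1+\gamma)}{n!\,(n+\gamma)^\gamma},\qquad h(x)=\frac{1-e^{1-x}}{x-e^{1-x}},\qquad h(1)=\tfrac12 .$$

The next lemma comes from random bursts of requests whose scale is unknown to the policy.

**Lemma 6.** *For $0<\gamma<1$,*
$$Z(\gamma)\ge\frac{e^{-1}\sum_{n\ge0}\kappa^nt_n}{\gamma(1-\gamma)\int_0^\infty x^{\gamma-1}h(x)\,dx}.\tag{2}$$

*Proof.* By Lemma 4(a), it suffices to bound $\hat\nu(\gamma)/\hat\mu(\gamma)$ for an arbitrary compact certificate. Fix a policy for that certificate.

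An *episode* alternates request bursts $S_0,S_1,\dots$ with rent gaps $T_0,T_1,\dots$. It starts with a burst and ends after the first gap longer than 1. All sizes are independent and exponential, with rate $\beta$ for bursts and rate 1 for gaps. Burst $n$ occurs with probability $\kappa^n$.

Write $\mathbf E$ for the expectation given $\beta$, integrated against $\beta^{\gamma-1}d\beta$. This measure is infinite, but Tonelli's theorem applies because all the integrands are nonnegative.

*Passing to continuous paths.* Present a burst or gap of size $d$ as $\lfloor d/\eta\rfloor$ tasks of size $\eta$. This rounding does not increase the optimum. At each moment of the episode, let $r$ be the policy's level after the last completed task. Charge this path for its upward movement, for $g_\mu(r)$ throughout bursts, and for $r$ throughout gaps.

In burst $n$, this charge exceeds the policy's cost by at most $g_\mu(0)\min\{\eta,S_n\}$. In a gap, the excess is at most $\eta$ times the level at its start. That level is 0 unless an earlier burst had size at least $\eta$, because the optimum is 0 until a request task appears. The total excess under $\mathbf E$ is therefore
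$$O\Big(\int_0^\infty\big(\min\{\eta,1/\beta\}+\eta e^{-\beta\eta}\big)\beta^{\gamma-1}d\beta\Big)=O(\eta^{1-\gamma}).$$

*Online cost.* Given the past, the level in a gap is a function $r(v)$ of the elapsed time. Since the gap length $T$ is exponential with rate 1,
$$\mathbb E\int_0^Tr(v)\,dv=\mathbb E\,r(T).$$
The expected rent plus downward movement in the gap is thus at least $r(0)$. Total upward movement is at least total downward movement. So we may charge each burst its forwarding cost plus the level at its end.

Consider burst $n$. Fix the earlier gaps and bursts, let $v$ be the elapsed size of this burst, and put $q=S_0+\dots+S_{n-1}+v$. After integration over $\beta$, the density of these earlier bursts jointly with the event $S_n>v$ is
$$\int_0^\infty\beta^{n+\gamma-1}e^{-\beta q}\,d\beta=\Gamma(n+\gamma)\,q^{-n-\gamma}.$$
The density for ending at $v$ is $(n+\gamma)/q$ times this. Every level $r$ satisfies
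$$g_\mu(r)+\frac{n+\gamma}{q}\,r\ge\int\min\Big\{\lambda,\frac{n+\gamma}q\Big\}\,d\mu .$$
Integrating over $S_0,\dots,S_{n-1},v$ with fixed sum $q$ contributes a factor $q^n/n!$. The charge to burst $n$ is therefore at least
$$\kappa^n\,\frac{\Gamma(n+\gamma)}{n!}\int\!\!\int_0^\infty q^{-\gamma}\min\Big\{\lambda,\frac{n+\gamma}q\Big\}\,dq\,d\mu=\frac{\kappa^nt_n\,\hat\mu(\gamma)}{\gamma(1-\gamma)}.\tag{3}$$

*Offline cost.* Fix $\beta$ and $\lambda$, and put $x=\beta/\lambda$. Concatenate independent episodes, and measure time by the rent tasks. The counter of Lemma 1(b) falls at unit rate while it is positive. At Poisson times of rate 1, it jumps by an exponential amount of rate $x$, capped at 1.

Its stationary law has an atom $\pi_0$ at 0 and a density $\pi$ on $(0,1)$. Equating the rates of downcrossings and upcrossings of $y$ gives
$$\pi(y)=\pi_0e^{-xy}+\int_0^y\pi(z)e^{-x(y-z)}dz .$$
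Hence $\pi(y)=\pi_0e^{(1-x)y}$, and normalization gives $1-\pi_0=h(x)$.

The counter starts and ends each episode at 0, so its total increase equals the time for which it is positive. By Wald's identity, an episode has mean duration $e$. The renewal reward theorem gives $\mathbb E\,O_I(\lambda)=e\,h(\beta/\lambda)$. Therefore
$$\mathbf E\,\mathrm{OPT}_\nu=e\,\hat\nu(\gamma)\int_0^\infty x^{\gamma-1}h(x)\,dx<\infty.\tag{4}$$

The sum of (3) over $n$ is at most (4) plus $O(\eta^{1-\gamma})$. Letting $\eta\to0$ proves the lemma. ∎

We now evaluate (2) at $\gamma=1/5$.

*Numerator.* Log-convexity of $\Gamma$ gives $t_n\ge1$ for all $n$. Using $\Gamma(6/5)=0.918168\ldots$, the values $t_0,\dots,t_4$ exceed
$$1.2668,\quad1.0623,\quad1.0351,\quad1.0244,\quad1.0187,$$
respectively. Since $\sum_n\kappa^n=e$, the numerator exceeds $1+0.3293/e>1.1211$.

*Denominator on $[0,1]$.* Put $y=1-x$. The alternating Bernoulli series gives
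$$\frac1{h(x)}=1+\frac y{e^y-1}\ge2-\frac y2+\frac{y^2}{12}-\frac{y^4}{720}\ge2-\frac y2+\frac{2y^2}{25}.$$
Also,
$$\Big(2-\frac y2+\frac{2y^2}{25}\Big)\Big(\frac12+\frac{2y}{15}\Big)=1+\frac{y(5-4y)^2}{1500}\ge1 .$$
Thus $h(x)\le\frac12+\frac2{15}(1-x)$, and $\int_0^1x^{-4/5}h(x)\,dx\le55/18$.

*Denominator on $[1,\infty)$.* Substituting $x=1+z$ gives
$$\int_1^\infty x^{-4/5}h(x)\,dx=\frac54-\int_0^\infty F(z)\,dz,$$
where
$$F(z)=\frac{(1+z)^{-9/5}}{P(z)},\qquad P(z)=e^z+\int_0^1e^{tz}dt .$$
For $z\ge0$, we have $P'\ge\frac34P$ and $P''\le P$, so $1/P$ is convex. Then $F$ is a product of positive, decreasing, convex functions, and is itself convex. The midpoint rule therefore bounds its integral from below.

| Interval | $[0,0.2]$ | $[0.2,0.4]$ | $[0.4,0.8]$ | $[0.8,1.2]$ | $[1.2,2]$ | $[2,4]$ |
|---|---|---|---|---|---|---|
| $F$ at the midpoint exceeds | 0.3905 | 0.2478 | 0.1344 | 0.0647 | 0.0241 | 0.0031 |

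This gives $\int_0^\infty F>0.2327$. The denominator of (2) is less than
$$\frac4{25}\Big(\frac{55}{18}+\frac54-0.2327\Big)<0.6517 .$$
Hence $\rho^*\ge Z(1/5)>1.1211/0.6517>1.72$. ∎

### B.2 Proof of the Upper Bound in Theorem 3

We construct one certificate that works for every $\gamma$. For $0<\theta<1$, let
$$\varphi(\theta)=\theta^{1/3}e^{-\theta},\qquad\psi(\theta)=\frac{\varphi(\theta)}{3\theta}=\varphi(\theta)+\varphi'(\theta).$$
Let $\mu$ consist of items indexed by $\theta$, with size $\varphi(\theta)\,d\theta$ and popularity $1/(3\theta)$. Maintain the counter $u$ of Lemma 1(b) for $\lambda=1$. After updating it, host exactly the items with $\theta<u$.

The hosted size is $A(u)=\int_0^u\varphi$, and the forwarding cost is $G(u)=\int_u^1\psi$. Differentiation shows that
$$\varphi(u)+A(u)+G(u)=C,\qquad C=\int_0^1\psi=\sum_{n\ge0}\frac{(-1)^n}{n!\,(3n+1)}<0.8076 .$$

If a request task raises $u$ to $u'$, then either $q=u'-u$ or $G(u')=0$. The task thus costs at most $\int_u^{u'}(\varphi+G)$. If a rent task lowers $u$ to $u'$, then either $\tau=u-u'$ or $A(u')=0$. It thus costs at most $\int_{u'}^uA$.

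The counter starts at 0, so it crosses each point downward no more often than upward. The total cost is therefore at most $C$ times the total increase of $u$, which is $C\,O_I(1)$. So $(\mu,C\delta_1)$ is a certificate, where $\delta_1$ is a unit atom at 1. By (1),
$$Z(\gamma)\le\frac C{\hat\mu(\gamma)},\qquad\hat\mu(\gamma)=3^{-\gamma}\sum_{n\ge0}\frac{(-1)^n}{n!\,(n+4/3-\gamma)} .$$

The function $\hat\mu$ is convex, being a mixture of exponentials. At the equally spaced points $\gamma=8/60,\ 11/60,\ 14/60$, the series gives
$$0.43377,\qquad0.43325,\qquad0.43377,$$
each within $2\cdot10^{-5}$. The middle value is the smallest, and it differs from the others by less than $0.0006$. Convexity then gives $\hat\mu(\gamma)>0.4332-0.0006=0.4326$ for all $\gamma\in(0,1)$. Hence
$$\rho^*\le\frac{0.8076}{0.4326}<1.87 .\qquad∎$$
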